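# Quadratic Mountain Passes with One, Two and Three Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program on a polytope with two regular (nondegenerate) local minimizers has a third KKT point of Morse index at most one. We study the cost of finding such a point, for rational data given in binary, in terms of the number $k$ of negative eigenvalues of the Hessian. For $k=1$ it can be found in polynomial time. For $k=2$ the problem belongs to PPADS and is hard for PLS $\cap$ PPADS. Our main result is that for $k=3$ it is complete for the class of total search problems associated with Frege proofs, which contains PLS, PPAD, PPA and PPP. This holds even if the Hessian has rank at most 15 and the program has no local minimizers besides the given two. Further negative eigenvalues make the problem no harder.

**Key words:** Non-convex quadratic program, parametric quadratic programming, mountain pass, Morse index, total search problem.

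## 1. Introduction

The subject of this paper is the problem

$$\text{QP}\qquad \min\{q(x)=c'x+\tfrac12x'Hx \mid x\in R\},\qquad R=\{x\in \mathrm E^n\mid Ax\le b\},$$

where the data are rational and $R$ is bounded. If $H$ has $k$ negative eigenvalues, symmetric elimination gives a rational $n\times k$ matrix $D$ for which $H+DD'$ is positive semi-definite. As in Best and Ding (1997), we associate with QP the convex parametric program

$$\text{QP}(t)\qquad f(t)=\min\{q(x)\mid x\in R,\ D'x=t\}$$

and the problem NP of minimizing $f$ over $\mathrm E^k$. Best and Ding relate the isolated local minimizers of QP to those of NP. For $k=1$ their method lists the minimizers along a line, and on the way it crosses the passes that separate them. We ask what it costs to find a pass when there are more parameters.

A point $x\in R$ is a *KKT point* if it minimizes $\nabla q(x)'y$ over $y\in R$. Let $F(x)$ be the smallest face of $R$ containing $x$. The *index* of a face is the number of negative eigenvalues of $H$ restricted to its directions, and the index of $x$ is that of $F(x)$. Local minimizers have index 0.

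We call $x$ a *regular minimizer* if the minimizers of $\nabla q(x)'y$ over $R$ form exactly $F(x)$, and $H$ is positive definite on the directions of $F(x)$. Such a point is an isolated local minimizer, and the conditions can be tested in polynomial time. Our problem is

PASS $\quad$ Given QP and two distinct regular minimizers $x^1,x^2$, find a third KKT point of index at most one.

We write PASS$_k$ when $H$ has at most $k$ negative eigenvalues. A solution always exists. This is a form of the mountain pass theorem of Ambrosetti and Rabinowitz (1973), and it also follows from the proof of Theorem 2.3. Thus PASS is a total search problem.

The standard classes of such problems are PLS (local search), PPAD (fixed points), PPA (parity) and PPP (pigeonhole). The class PPADS lies between PPAD and PPP. Its complete problem is to find a sink, given a source, in a directed graph with in-degrees and out-degrees at most one that is described by circuits.

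A class containing all of these is defined by a game of Thapen (2024). An Inspector asks for the truth values of closed prenex quantified Boolean formulas, and the answers may be false. A *contradiction* is either a wrong answer about a quantifier-free formula, or answers about a formula $\varphi$ and its two instances $\varphi_0,\varphi_1$ that violate the rule for its first quantifier. A search problem belongs to FREGE if some polynomial-time Inspector always finds a solution or a contradiction. We use three results of Thapen (2024, Sections 5 and 9).

* The class is unchanged if the Inspector instead asks for the configuration of a polynomial-space machine after a given number of steps. A contradiction is then a wrong initial configuration or a wrong step.
* The class contains PLS, PPA and PPP.
* The Frege consistency problem of Beckmann and Buss (2017) is complete for it.

All reductions below are polynomial-time many-one reductions.

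THEOREM 1.1.

(a) *PASS$_1$ can be solved in polynomial time.*

(b) *PASS$_2$ belongs to PPADS and is hard for PLS $\cap$ PPADS.*

(c) *PASS$_3$ and PASS are FREGE-complete. Hardness of PASS$_3$ holds even if $H$ has rank at most 15 and $x^1,x^2$ are the only local minimizers.*

By (b), three cannot be replaced by two in (c) unless PLS, PPA and PPP are all contained in PPADS. That collapse fails relative to an oracle (Beame *et al.*, 1998). By (c), a polynomial algorithm for PASS$_3$ would solve every problem in PLS, PPAD, PPA and PPP. By Jeřábek (2016) it would also factor integers in randomized polynomial time.

The closest earlier results concern minimizers and arbitrary KKT points. Global minimization is NP-hard for $k=1$ (Pardalos and Vavasis, 1991). For unrestricted $k$, finding a local minimizer is NP-hard (Ahmadi and Zhang, 2022), and finding a KKT point is complete for PLS $\cap$ PPAD (Fearnley *et al.*, 2024). Kontogiannis *et al.* (2026) show that both hardness results hold for $k=2$, whereas a local minimizer can be found in polynomial time for $k=1$. For an arbitrary KKT point, therefore, a third negative eigenvalue adds nothing to the complexity. Numerical methods for mountain passes are given by Moré and Munson (2004) and by Lewis and Pang (2011).

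The difficulty in (c) is one of dimension. A proof that two minimizers lie in the same valley can be viewed as a two-dimensional complex, and such complexes need not embed in $\mathrm E^3$. We turn every Inspector into a sequence of planar drawings that can be stacked without crossings.

Section 2 derives the upper bounds from a smoothed form of NP. Section 3 constructs quadratic programs whose KKT points of low index are confined to prescribed places. Sections 4 and 5 apply this construction for $k=2$ and $k=3$.

Throughout, an object of exponential size is *succinct* if each of its entries can be computed in polynomial time. A number is *small* if it is $2^{-p}$, where $p$ is a sufficiently large polynomial in the input length. We use the standard size estimates for rational polyhedra (Schrijver, 1986, Chapter 10) and the polynomial solvability of convex quadratic programs (Kozlov *et al.*, 1980).

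## 2. The Relationships between QP, NP and PASS

The first example of Best and Ding already shows what is sought.

EXAMPLE 2.1. Minimize $x_1x_2$ subject to $22x_1+8x_2\ge27$, $8x_1+22x_2\ge27$ and $\frac12\le x_1,x_2\le 4$, where we have added the upper bounds. With the parameter $t=x_1$, the value function has local minima at $t=0.5$, $0.9$ and $2$. Between them it has local maxima at $t=27/44$ and $t=27/16$. These give the KKT points $(27/44,27/16)'$ and $(27/16,27/44)'$, both of index one.

In general it is convenient to replace $f$ by its Moreau envelope

$$g(t)=\min_s\{f(s)+\|s-t\|^2\}=\min\{q(x)+\|D'x-t\|^2\mid x\in R\}. \tag{2.1}$$

Kontogiannis *et al.* (2026) use a similar function for $k=1$. For a face $F$, let $T_F$ be the set of $t$ for which some $x\in F$ minimizes the last objective in (2.1) both over $R$ and over the affine hull of $F$.

LEMMA 2.1.

(a) *The function $g$ is differentiable, $\nabla g$ is 6-Lipschitz, and $\nabla g(t)-2t$ is bounded. If $\nabla g(t)=0$, every minimizer $x$ in (2.1) is a KKT point of QP.*

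(b) *The sets $T_F$ cover $\mathrm E^k$. They are polyhedra defined by inequalities of polynomial length. On a nonempty $T_F$, $g$ and $\nabla g$ agree with a quadratic $g_F$ and its gradient. The number of negative eigenvalues of the Hessian of $g_F$ is the index of $F$.*

(c) *The points $t^i=D'x^i$, $i=1,2$, are distinct. Each $t^i$ is interior to $T_{F(x^i)}$ and minimizes $g_{F(x^i)}$, which is strictly convex.*

*Proof.* The objective in (2.1) has Hessian $H+2DD'\succeq DD'$. Let $x,\bar x$ be minimizers for $t,\bar t$. Adding their optimality inequalities gives $\|D'x-D'\bar x\|\le2\|t-\bar t\|$. Hence $D'x$ is determined by $t$, and $\nabla g(t)=2(t-D'x)$. This proves (a).

If $x$ is a minimizer for $t$, then $t\in T_{F(x)}$. Each $T_F$ is a projection of a linear system of optimality conditions. Let $g_F$ be the minimum over the affine hull of $F$. It is finite for every $t$ if it is finite for one, since $D'$ vanishes on the null space of $H+2DD'$. Consider the form $\frac12d'Hd+\|D'd-u\|^2$, with $d$ parallel to $F$ and $u\in\mathrm E^k$. A change of variables shows that its negative index is the index of $F$. The form is convex in $d$, so minimizing over $d$ preserves that index. This proves (b).

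By regularity, $x^i$ is the only minimizer in (2.1) for $t^i$, so $t^1\ne t^2$. For $t$ near $t^i$, the minimizer over the affine hull of $F(x^i)$ remains in $F(x^i)$. The negative gradient there remains in the normal cone of that face, since it starts in the relative interior of the cone. The form above is positive definite for this face, and (c) follows. □

The index of a critical point of a function will mean the number of negative eigenvalues of its Hessian.

LEMMA 2.2. *In polynomial time one can find a vector $\eta$ and a small $r$ such that $G(t)=g(t)-\eta't$ has the following properties.*

(a) *If $\|\nabla G(t)\|\le r^2/4$, one can compute a critical point $z=z(t)$ with $\|t-z\|\le\|\nabla G(t)\|/r$. On the ball of radius $r$ about $z$, $G$ is a quadratic whose Hessian eigenvalues have modulus in $[r,6]$. Both $z$ and this quadratic have length polynomial in that of QP.*

(b) *One can compute two distinct critical points $z^1,z^2$ of index 0.*

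(c) *From a critical point of index 1 one can compute a solution of PASS.*

*Proof.* Consider the images under $\nabla g_F$ of the polyhedra $T_F$ and of their faces. They are defined by inequalities of polynomial length. Take $\eta=(\xi,\xi^2,\dots,\xi^k)'$ with $\xi$ small. Then $\eta$ lies in no such image that is lower-dimensional or misses the origin.

Suppose that $\eta\in\nabla g_F(T_F)$. It follows that $T_F$ is full-dimensional, the Hessian of $g_F$ is nonsingular, and the solution $z$ of $\nabla g_F(z)=\eta$ is interior to $T_F$. Moreover, the solution $z_0$ of $\nabla g_F(z_0)=0$ lies in $T_F$.

Choose $r$ smaller than every positive distance from $\eta$ to a set $\nabla g_F(T_F)$. Choose it also smaller than the distance from each such $z$ to the boundary of $T_F$, and than the moduli of the corresponding eigenvalues. Given $t$, solving (2.1) yields a face with $t\in T_F$. This proves (a). Part (b) follows from Lemma 2.1(c), since $\xi$ is small.

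For (c), find $F$ with $z\in T_F$. By linear programming, find $x\in F$ solving (2.1) for $z_0$. This is a KKT point, and its index is at most one because $F(x)\subseteq F$. If $x=x^i$, then $z_0=t^i$, so $T_F$ and $T_{F(x^i)}$ share an open set. Then $g_F$ is strictly convex, a contradiction. □

THEOREM 2.1. *PASS$_1$ can be solved in polynomial time.*

*Proof.* Let $z^1<z^2$. The derivative of $G$ is positive at $z^1+r/2$ and negative at $z^2-r/2$. Bisect, keeping it positive at the left end and non-positive at the right end, until the interval is shorter than $r^2/24$. By Lemma 2.2(a), $G$ is quadratic on this interval. Its derivative decreases there, so we have found a critical point of index 1. □

THEOREM 2.2. *PASS$_2$ belongs to PPADS.*

*Proof.* We follow a piecewise linear path in the manner of Eaves and Scarf (1976). Triangulate an exponentially large square about the origin with a small regular mesh, shifted so that no critical point lies on an edge. Let $v$ be the piecewise linear map that equals $\nabla G$ at interior vertices and $2t$ at boundary vertices.

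By Lemma 2.1(a), $v$ has no zero in a triangle meeting the boundary. At any other zero $\nabla G$ is small, so $v=\nabla G$ on that triangle by Lemma 2.2(a). Hence the zeros of $v$ are the critical points of $G$.

Choose $d=(1,\xi)'$ with $\xi$ so small that $\det(d,v)\ne0$ at all vertices. The set $\det(d,v)=0$ consists of disjoint polygonal curves, with at most one segment in each triangle. Orient them with $\det(d,v)>0$ on the left, and retain the parts on which $d'v>0$. This defines a succinct directed graph on the triangles, with in-degrees and out-degrees at most one.

A path starts at each critical point with positive Hessian determinant and ends at each one with negative determinant. Exactly one arc crosses the boundary, and it points outwards. Redirect this arc to the triangle containing $z^2$. The triangle containing $z^1$ is a source, and every sink contains a critical point of index 1. □

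THEOREM 2.3. *PASS always has a solution, and it belongs to FREGE.*

*Proof.* For each critical point $z$ of index at least two, compute from its Hessian two conjugate directions $u,v$ of negative curvature, of length at most $r/4$. There is a small $\kappa$, independent of $z$, such that $G\le G(z)-\kappa$ on the polygon through $z-u$, $z+v$ and $z+u$.

Let $\Sigma$ be a sublevel set of $G$, of at most exponential diameter, that contains a unit neighbourhood of the segment $[z^1,z^2]$. Now choose $\gamma$ small, and then $\delta$ much smaller. The symbol $O(\cdot)$ hides factors fixed before $\gamma$.

Call $t$ *flat* if $\|\nabla G(t)\|\le\gamma$. On $\Sigma\cap\delta\mathbb Z^k$ define

$$s(t)=\begin{cases}t-\nabla G(t)/6,&t\text{ not flat},\\ z(t)+u,&t\text{ flat and } z(t)\text{ of index at least }2,\\ t,&\text{otherwise},\end{cases}$$

rounded to the lattice. In the first two cases $G(s(t))\le G(t)-\gamma^2/13$. So every orbit reaches a fixed point $\bar t$ within exponentially many steps. The *colour* of $t$ is $z(\bar t)$.

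A *mixed pair* consists of two lattice points of different colours at distance $\delta$ in the maximum norm. Its level is the larger of the two values of $G$. If the ends of a polygon have different colours, bisection along the rounded polygon finds a mixed pair. In particular, there is one near $[z^1,z^2]$.

Let $t,\hat t$ be a mixed pair of least level. Then $s(t)$ and $s(\hat t)$ have different colours. If neither $t$ nor $\hat t$ is flat, these images are $O(\delta)$ apart, and the segment joining them gives a lower mixed pair. So we may assume that $t$ is flat, and put $z=z(t)$. Then $\hat t$ is not flat, since otherwise $z(\hat t)=z$ and the colours agree. Put $y=s(\hat t)$.

Suppose that $z$ has index 0. Then
$$\|\nabla G(y)\|\le(1-r/6)\gamma+O(\delta)\le\gamma .$$
So both $t$ and $y$ have colour $z$, a contradiction.

Suppose that $z$ has index at least two. Choose the sign for which $\pm\nabla G(y)'u\le0$. Then $G$ does not increase on the segment from $y$ to $y\pm u$. Continue through $y+v$ and $y+u$ to $z+u$. Since $\|y-z\|=O(\gamma)$, we have $G\le G(t)-\kappa+O(\gamma)$ on these further segments. The polygon gives a lower mixed pair, again a contradiction.

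Hence $z$ has index 1, and Lemma 2.2(c) gives a solution.

The Inspector repeats this argument with reported values, using two polynomial-space machines. The first computes a colour by applying $s$ a fixed, sufficiently large number of times. The second scans all adjacent pairs, calls the first as a subroutine, and keeps the lowest mixed pair. Both are clocked, so the time at which each iteration begins is known. She needs the following facts for polynomially many points.

1. A fixed point $t$ has colour $z(t)$.
2. The points $t$ and $s(t)$ have the same colour.
3. Given any mixed pair, the scan returns a mixed pair of no greater level.

Each fact follows by induction along one run, or along two runs side by side. For the first, all iterates equal $t$. For the second, the $j$-th iterate of $s(t)$ is the $(j+1)$-st iterate of $t$, and the $j$-th iterate of $t$ is fixed or has value at most $G(t)-j\gamma^2/13$. For the third, the assertion holds for the pairs scanned so far, and each subroutine call agrees step by step with the separate run.

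Each of these hypotheses can be tested with polynomially many questions. If a fact fails, bisection therefore locates a wrong initial configuration or a wrong step. □

## 3. Programs with Prescribed Minimizers and Passes

Fix $k$, and consider the grid graph on $\prod_{j=1}^k\{0,\dots,N_j\}$, with the $N_j$ in binary. A *schedule* starts from two vertices, the *roots*, and adds all edges of the grid, one at a time. Each edge is added by one of three rules.

* *Growth:* exactly one end is present, and the other is added with the edge.
* *Square:* the other three edges of a specified unit square are present.
* *Critical:* both ends are present.

In a succinct schedule one can compute for each edge its time, its rule and, where relevant, its square. Times are distinct positive integers.

THEOREM 3.1. *From a succinct schedule in fixed dimension $k$ one can construct in polynomial time an instance of PASS$_k$ in which $H$ has rank at most $5k$ and $x^1,x^2$ are the only local minimizers. Every solution of this instance yields a critical edge in polynomial time.*

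We first represent an arbitrary function on a grid. The lifting to a parabola is in the spirit of Matsui (1996). The inequalities use the folding idea of Ben-Tal and Nemirovski (2001) and the convex hull formulation of Balas (1998).

LEMMA 3.1. *Let $V$ be a non-negative integer function on $\Omega=\{0,\dots,2^{m+2}-1\}^k$, $m\ge1$, given by a circuit. One can construct in polynomial time a polytope $R$ and linear functions $t_j,s_j,w_{ji},v$, where $1\le j\le k$ and $i$ is a residue modulo 4, with the following properties.*

(a) *For each $p\in\Omega$ there is a vertex $x(p)$ at which $t_j=p_j$, $s_j=p_j^2$ and $v=V(p)$, and at which $w_{ji}$ is 1 if $p_j\equiv i$ and 0 otherwise.*

(b) *Let $\varepsilon$ be small and*
$$q=\sum_j\Big(s_j-t_j^2+\tfrac12\sum_iw_{ji}^2\Big)+\varepsilon v. \tag{3.1}$$
*Fix $x\in R$, evaluate $t$ and $w$ at $x$, and let $z\in\Omega$ be nearest to $t$. Every vertex $y$ minimizing $\nabla q(x)'y$ is of the form $x(p)$, where $\|p-z\|_\infty\le1$ and $p$ minimizes over $\Omega$ the function*
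$$\Psi(p)=\sum_j\phi_j(p_j)+\varepsilon V(p),\qquad \phi_j(a)=(a-t_j)^2+w_{ja}.$$

*Proof.* Fix a coordinate and a residue $\rho\in\{0,1,2,3\}$. Take variables $u_i,\beta_i$ for $1\le i\le m$. With $u_0=0$ and $a_i=2^i+u_{i-1}$, impose
$$\beta_i\le a_i+u_i\le2^{m+2}\beta_i,\qquad 1-\beta_i\le a_i-u_i\le2^{m+2}(1-\beta_i).$$
These imply $0\le\beta_i\le1$ and $|u_i|\le a_i\le2^{i+1}-2$. For Boolean $\beta$ the unique solution has $u_i=\pm a_i$. As $\beta$ varies, $p=u_m+2^{m+1}-2+\rho$ takes each value $\rho,\rho+4,\dots,\rho+2^{m+2}-4$ once.

Put $S_l=\sum_{i\le l}(2^{i+1}u_{i-1}+4^i)$ and $s=p^2+S_m-u_m^2$. Then $s$ is affine in the variables, and
$$s-p^2=\sum_i(a_i^2-u_i^2)\ge\sum_i\beta_i(1-\beta_i).$$
Hence the affine function $L_\tau=s-2\tau p+\tau^2$ is non-negative. It vanishes only if $\beta$ is Boolean and $p=\tau$.

From $|u_i|\le a_i$ we get
$$S_i-2\tau u_i+\tau^2\ge S_{i-1}-2\hat\tau u_{i-1}+\hat\tau^2,\qquad \hat\tau=|\tau|-2^i.$$
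Iterating from $i=m$ with a multiple of 4, we end with the square of a number congruent to 2 modulo 4. Therefore $L_\tau\ge4$ whenever $\tau\equiv\rho+2$. Now let $\tau$ be real and let $a\equiv\rho$ be a nearest integer of that class. Since $L_\tau-(\tau-a)^2$ is affine in $\tau$,
$$L_\tau\ge(\tau-a)^2+\big(1-\tfrac12|\tau-a|\big)L_a. \tag{3.2}$$

For $\rho\in\{0,1,2,3\}^k$, take one such system for each coordinate. Append a circuit that computes $V(p)$ from the bits $\beta$. A negation is written as $e=1-e_1$, and a conjunction as $0\le e\le e_1$, $e\le e_2$, $e\ge e_1+e_2-1$. Let $v$ be the binary weighted sum of the outputs, so that $0\le v\le M$ for a known $M\ge1$. Call the resulting polytope $Y_\rho$, and put
$$R=\Big\{(\lambda_\rho,\lambda_\rho y_\rho)_\rho\ \Big|\ \lambda\ge0,\ \sum_\rho\lambda_\rho=1,\ y_\rho\in Y_\rho\Big\}.$$
Homogenizing the inequalities describes $R$, and its vertices are those of the $Y_\rho$. Let $t_j,s_j,v$ be the $\lambda$-averages of $p_j,s_j,v$, and let $w_{ji}=\sum_{\rho_j=i}\lambda_\rho$. Boolean bits determine all other variables, which proves (a).

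For (b), let $y$ be an optimal vertex, belonging to $Y_\rho$. Up to a constant, its cost is
$$\sum_j\big(L_{j,t_j}(y)+w_{j\rho_j}\big)+\varepsilon v(y),$$
while the cost of $x(p)$ is $\Psi(p)$. Let $a_j\equiv\rho_j$ be an integer nearest to $t_j$, and call $j$ *far* if $|a_j-t_j|\ge3/2$. We define a competitor $p^*\in\Omega$.

For far $j$, put $p_j^*=z_j$. Since $\phi_j(z_j)\le5/4$, the $j$-th term of the cost falls by at least 1.

For other $j$, let $p_j^*$ be the point of $\{0,\dots,2^{m+2}-1\}$ nearest to $a_j$. If it differs from $a_j$, the squared distance to $t_j$ falls by at least 1, so always $\phi_j(p_j^*)\le\phi_j(a_j)$. By (3.2), the $j$-th term falls by at least $L_{j,a_j}(y)/4$.

The functions $L_{j,a_j}$ have integer coefficients, so their positive values at vertices exceed a small $\theta$. Take $\varepsilon<\theta/(4M)$. Optimality of $y$ then shows that no $j$ is far and all $L_{j,a_j}(y)$ vanish. Thus $y=x(a)$ and $|a_j-z_j|<2$ for all $j$. □

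*Proof of Theorem 3.1.* We first turn the schedule into a discrete Morse function in the sense of Forman (1998). Match each growth edge with its new vertex, and each square edge with its square. A square is matched at most once, because it has only one last edge.

Let $h$ be 0 on the roots, and $k+1$ times the time on each edge. Give matched cells the same value. On an unmatched cell of dimension $d\ge2$, let $h$ be $d$ plus its maximum on the edges of the cell. Then $h$ strictly increases from a facet of a cell to the cell, unless the two are matched. The unmatched cells of dimension at most one are the roots and the critical edges.

*The function $V$.* Index the cells by $\sigma\in\prod\{0,\dots,2N_j\}$, the odd coordinates being the directions of the cell. Choose $m$ with $2^{m+2}\ge14N_j+7$ for all $j$. The *centre* of $\sigma$ is the point of $\Omega$ with coordinates $7\sigma_j+3$, and its *block* consists of the points for which this is the nearest centre. Write $o(p)$ for the offset of $p$ from its centre. Let $\kappa_j(p_j)$ be the distance from $p_j$ to $\{3,17,\dots,14N_j+3\}$, and put $\alpha_j=4^{j+1}$.

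Define $V(p)=Kh(\sigma)+\sum_jV_j(p)$ on the block of $\sigma$. Here $V_j=\alpha_j\kappa_j$, except on the two blocks of a matched pair whose indices differ in coordinate $j$.

The *tube* of such a pair consists of the points of its two blocks with $|o_i|\le2$ for all $i\ne j$. Off the tube put $V_j=\kappa_j$. On the tube let $V_j$ be affine in $p_j$ with slope $\pm1$, zero at the centre of the smaller cell and decreasing towards the centre of the larger. These two expressions differ by at most $14<\alpha_1$.

Take $K$ larger than the oscillation of $\sum V_j$, and add a constant to make $V$ non-negative. The construction gives the following property.

(∗) The difference $V(p+e_j)-V(p)$ has the sign of $\kappa_j(p_j+1)-\kappa_j(p_j)$, unless the step lies in a tube of direction $j$ between its two centres. Such *exceptional* steps have the opposite sign.

Apply Lemma 3.1, taking also $\varepsilon\sum\alpha_j<1$. By (3.1), the Hessian has at most $k$ negative eigenvalues and rank at most $5k$.

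*Location of the KKT points.* A KKT point $x$ is a convex combination of vertices $x(p)$, where each $p$ minimizes $\Psi$ and lies in $Z=\{p\in\Omega\mid\|p-z\|_\infty\le1\}$. Call the points of positive weight the *support*.

Let $p$ be a support point with the largest $j$-th coordinate $a$. Then $a-t_j\ge1-w_{ja}$ and $w_{j,a-1}\le1-w_{ja}$, so
$$\phi_j(a-1)-\phi_j(a)=1-2(a-t_j)+w_{j,a-1}-w_{ja}\le0.$$
The symmetric estimate holds at a support point $\hat p$ with the smallest $j$-th coordinate. Therefore
$$V(p-e_j)\ge V(p),\qquad V(\hat p+e_j)\ge V(\hat p), \tag{3.3}$$
whenever these neighbours lie in $\Omega$. In each direction, $V$ decreases on the first step of $\Omega$ and increases on the last. So for every $j$, the steps in direction $j$ that meet $Z$ cannot all have the same sign.

Suppose that $|o_j(z)|\ge2$. Then $\kappa_j$ is monotone along these steps, so by (∗) some of them, but not all, are exceptional. In particular, the cell of $z$ is matched in direction $j$. This can hold for only one $j$, so $|o_i(z)|\le1$ for all $i\ne j$. But then all these steps are exceptional, a contradiction.

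Hence $\|o(z)\|_\infty\le1$. If the cell $\sigma$ of $z$ were matched in direction $j$, all the steps in that direction would lie in the tube and have one sign. So $\sigma$ is unmatched, and on its block
$$V=\text{const}+\sum_{\sigma_j\text{ even}}\alpha_j|o_j|-\sum_{\sigma_j\text{ odd}}\alpha_j|o_j|.$$

*The index.* By (3.3), $o_j=0$ on the support when $\sigma_j$ is even. When $\sigma_j$ is odd, $o_j$ lies in $\{-1,0,1\}$ on the support and takes both values $\pm1$. Let $\mu_j^\pm$ be their total weights. Changing $o_j$ from 0 to $\pm1$ changes $\Psi$ by $3\mu_j^\mp-\varepsilon\alpha_j$. It follows that $\mu_j^\pm\le\varepsilon\alpha_j/3$. So the centre has positive weight, and its optimality gives $\mu_j^\pm=\varepsilon\alpha_j/3$.

We have $\alpha_j>2\sum_{i<j}\alpha_i$. Hence for each odd $\sigma_j$ and each sign there is a support point with $o_j=\pm1$ and $o_i=0$ for all $i<j$. This system is triangular, so the numbers $\mu_j^\pm$ can be varied independently by varying the positive weights. Such variations stay in $F(x)$. On them, (3.1) equals $3\sum_j\mu_j^+\mu_j^-$ plus an affine function. Therefore the index of $x$ is at least $\dim\sigma$.

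If $\sigma$ is a root with centre $p$, we have shown that $x=x(p)$. At $x(p)$ each $\phi_j$ equals 1 on $\{p_j-1,p_j,p_j+1\}$, and $V$ has a strict minimum on $Z$ at $p$. By Lemma 3.1(b), $x(p)$ is a regular minimizer. The two roots give $x^1$ and $x^2$. Every other KKT point has positive index, and if its index is one then $\sigma$ is a critical edge. □

## 4. The Case of Two Negative Eigenvalues ($k=2$)

Suppose that circuits for successor and predecessor describe vertex-disjoint increasing paths on $\{0,\dots,N\}$. Each path has at least one arc, and one path starts at 0. The problem of finding the last vertex of some path is hard for PLS $\cap$ PPADS. Indeed, it includes Sink-of-Potential-Line, whose completeness for that class is proved by Göös *et al.* (2022).

THEOREM 4.1. *PASS$_2$ is hard for PLS $\cap$ PPADS.*

*Proof.* We draw the paths through the unit squares of a planar grid. Place vertex $j$ in square $(5j,5j)$, and let each arc run first right and then up.

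Crossings are removed by reconnecting, as in Chen and Deng (2009). Replace a crossing at square $s$ by the two routes
$$s-e_1\to s-e_1+e_2\to s+e_2,\qquad s-e_2\to s+e_1-e_2\to s+e_1.$$
The paths are now disjoint, move only right and up, and end in the same set of squares as before. Let the first path enter square $(0,0)$ through its bottom side, and take the ends of that side as roots. Call an edge *cut* if a path crosses it.

Treat the other vertices in order of increasing coordinate sum. A vertex on the left or bottom boundary is added by growth along that boundary. Any other vertex is the upper right corner of a square $s$. At most one of the top and right sides of $s$ is cut, so the vertex can be grown along an uncut one. If both are uncut, add the second as well. Use the square $s$ if no path visits it. Otherwise a path ends in $s$, and the edge is declared critical.

Finally add the cut edges, in decreasing order of the coordinate sum of the square entered through them. Each completes that square.

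This schedule is succinct, and every critical edge marks the end of a path. Theorem 3.1 now applies. □

## 5. The Case of Three Negative Eigenvalues ($k=3$)

Fix a problem in FREGE, an Inspector for it, and an instance. We construct in turn a sequence of formulas, a sequence of planar pictures, and a schedule in dimension three. Each sequence obeys a local rule except at certain steps, called *gaps*. From the position of a gap one can compute a solution of the instance.

### 5.1. Formulas

A *formula* is a binary tree with connectives $\wedge,\vee$ and leaves $0,1$. Our formulas have polynomial depth but may have exponential size. They are succinct in the sense that one can compute the symbols met along any given path from the root.

A *move* applies to one subformula, in either direction, one of the rules
$$0\wedge X\to0,\qquad X\wedge0\to0,\qquad 1\wedge X\to X,\qquad X\wedge1\to X, \tag{5.1}$$
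or one of their duals, in which $\wedge,0,1$ are replaced by $\vee,1,0$. We also allow a move that does nothing. In a succinct sequence, the rule and position of each move must be computable too.

For a question $\varphi$, let $\varphi^1$ be the formula obtained by expanding $\forall$ and $\exists$ into $\wedge$ and $\vee$ and evaluating the quantifier-free instances. Let $\varphi^0$ be its dual, which expresses that $\varphi$ is false.

A *template* $T$ is a formula that may also have leaves $\xi$ and $\bar\xi$. Substituting $\varphi^1,\varphi^0$ for them gives $T(\varphi)$. Substituting constants $u,1-u$ gives $T(u)$. The Shannon expansion of $T$ is the template
$$T^*=(\xi\wedge T(1))\vee(\bar\xi\wedge T(0)).$$

LEMMA 5.1. *For a succinct template $T$ and a question $\varphi$, there is a succinct sequence of moves from $T(\varphi)$ to $T^*(\varphi)$.*

*Proof.* For a constant $u$, three moves take $T^*(u)$ to $T(u)$. This settles the quantifier-free case.

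Otherwise $\varphi^1=\varphi_0^1\circ\varphi_1^1$, where $\circ$ is $\wedge$ or $\vee$. Substitute $\xi_0\circ\xi_1$ for $\xi$, and the dual expression in $\bar\xi_0,\bar\xi_1$ for $\bar\xi$. This turns $T$ and $T^*$ into templates $U$ and $V$ in two variables, with $U(\varphi_0,\varphi_1)=T(\varphi)$ and $V(\varphi_0,\varphi_1)=T^*(\varphi)$.

Apply the lemma recursively to the whole formula, first for $\varphi_0$ and then for $\varphi_1$. This takes $U(\varphi_0,\varphi_1)$ to
$$\bigvee_{u_1=1,0}\Big(\varphi_1^{u_1}\wedge\bigvee_{u_0=1,0}\big(\varphi_0^{u_0}\wedge U(u_0,u_1)\big)\Big). \tag{5.2}$$
Do the same for $V$. One move at each substituted leaf takes $U(u_0,u_1)$ to $T(u_0\circ u_1)$. In the same way $V(u_0,u_1)$ goes to $T^*(u_0\circ u_1)$, and then to $T(u_0\circ u_1)$. The two sequences now end at the same formula. Join the first to the reverse of the second.

It remains to check succinctness. If $\varphi$ has $d$ quantifiers, the recursion has depth $d$, and each level adds $O(d)$ to the depth of the template. So all depths have a common polynomial bound. Each level consists of four recursive calls, a bounded number of single moves, and a bounded number of sweeps over leaves. Let each sweep run over all positions up to the depth bound, doing nothing where no move is due.

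The lengths of all parts are then known in advance and are at most exponential. So any step can be located by descending the recursion. A path in a template is read by reading one path in the template of the preceding level. Both tasks take polynomial time. □

The next argument reads a strategy as a tree-like proof, following Pudlák and Buss (1995).

LEMMA 5.2. *There is a succinct sequence of formulas from 0 to 1 in which every step is a move or a gap.*

*Proof.* We may assume that no question is repeated and that the two instances of a question are distinct strings. For a sequence $\pi$ of answers, define $C_\pi$ by $C_\emptyset=1$ and $C_{\pi v}=\varphi^v\wedge C_\pi$, where $\varphi$ is the question asked after $\pi$. We transform $C_\pi$ into 0 recursively.

If the Inspector asks a further question, Lemma 5.1 with a template without variables takes $C_\pi$ to $C_{\pi1}\vee C_{\pi0}$. Transform each side into 0, and then apply $0\vee0\to0$.

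If she announces a solution, replace $C_\pi$ by 0 in one step. This step is a gap, and its position determines $\pi$ and hence the solution.

If she has a wrong answer to a quantifier-free question, one conjunct of $C_\pi$ is the leaf 0. The rules (5.1) then reduce $C_\pi$ to 0.

In the remaining case she has answers $v,v_0,v_1$ to $\varphi,\varphi_0,\varphi_1$ with $v\ne v_0\circ v_1$. Write $C_\pi=U(\varphi_0,\varphi_1)$, placing variables in these three conjuncts, and pass to (5.2). If $(u_0,u_1)\ne(v_0,v_1)$, then $U(u_0,u_1)$ has a conjunct 0. Otherwise its conjunct for $\varphi$ becomes 0 in one move. So all four formulas $U(u_0,u_1)$ reduce to 0, and then so does (5.2).

The recursion has polynomial depth. Padding all sequences at the same depth to the same length makes the result succinct. Reverse the sequence obtained for $\pi=\emptyset$. □

### 5.2. Pictures

Let $d$ now bound the depth of all these formulas, and put $W=3d+4$. A *row* is a subset of $\{-W,\dots,W\}$ containing $\pm W$. Its maximal intervals are its *runs*. A *picture* is a list of rows, written from top to bottom, with the following property:

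> Every run, except in the last row, meets the row below it in a nonempty interval.

Two pictures of the same height are *nested* if one contains the other, row by row. A *stretch* of a picture is obtained by repeating rows.

LEMMA 5.3. *Two stretches of a succinct picture, of equal height and with succinct index maps, are joined by a succinct sequence of pictures in which consecutive members are nested. The first and last rows remain fixed.*

*Proof.* The index map $\alpha$ of a stretch is a non-decreasing surjection. Such maps are lattice paths in a rectangle. Removing the boxes of the rectangle in lexicographic order gives a succinct sequence of maps $\omega$, from the greatest to the least, that changes one value by one at each step. The maps $\min(\alpha,\omega)$ lead from $\alpha$ to the least map, and the same holds for the other stretch.

Each nontrivial step replaces three rows $P,Q,Q$ by $P,P,Q$. Insert $P,P\cap Q,Q$ between the two. This gives a picture contained in both. □

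From here on we denote a row by its set of **holes**, that is, its missing points. Put
$$S=\{-1,1\},\qquad B=\{-1,0,1\},\qquad J=\{-1\}\cup[1,\ell].$$
A star denotes repetition of a row, and $P+\ell$ denotes the picture $P$ with the hole $\ell$ added to every row.

We draw a subformula at depth $j$ with $n_j$ rows, where $n_d=4$ and $n_j=2n_{j+1}+4$. Its *label* is $\ell=W-1-3j$. Define
$$P(0)=(S,\{1\},B^*,S),\qquad P(1)=(S,\{-1\},B^*,S),$$
$$P(X\wedge Y)=\big(S,\ J,\ P(X)+\ell,\ \{-1,\ell\},\ J,\ P(Y)\big). \tag{5.3}$$
For $X\vee Y$, reflect the new rows and the added hole in (5.3) about 0.

Every drawing begins with $S$ and ends with $B,S$. The holes of $P(X)$ are at most $\ell-2$, so adding the hole $\ell$ splits the rightmost runs without destroying the picture property. The other pairs of consecutive rows in (5.3) are checked directly. Hence every drawing is a picture.

To see the idea, follow the run $\{0\}$ downwards from the top. In $P(0)$ it drains to the left, and in $P(1)$ to the right. In (5.3), whatever $X$ sends to the right is caught by the wall at $\ell$ and passed on to $Y$. Planar evaluation of formulas of this kind is known; see Allender *et al.* (2009). What we need is that the moves can be carried out in the plane as well.

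LEMMA 5.4. *There is a succinct sequence of pictures $X_0,\dots,X_M$ of equal height in which consecutive members are nested except at gaps. All rows of $X_0$ are $\{1\}$, and all rows of $X_M$ are $\{-1\}$. Every other top row is $S$, and every bottom row has exactly two runs.*

*Proof.* Draw the formulas of Lemma 5.2, and consider a move at depth $j$ with label $\ell$. We change only the $n_j$ rows of that subformula. We keep their first and last rows, and keep their holes within $[-\ell,\ell]$. The surrounding formula adds the same holes to all these rows, in columns of modulus at least $\ell+3$, so it can be ignored. By reflection, it suffices to treat (5.1).

Starting from (5.3), pass through the pictures in Table 5.1. In each line the steps only add holes or only remove holes, so consecutive pictures are nested. Here $P^-(X)$ is $P(X)$ without its last row.

*Table 5.1.* Pictures for the four moves.

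| Subformula | Successive pictures |
|---|---|
| $0\wedge Y$ | $(S,J,J,[1,\ell],[-\ell,\ell]^*,S)$; then $(S,S,S,\{1\},B^*,S)$ |
| $X\wedge0$ | $(S,[1,\ell],\{\ell\}^*,[1,\ell],\{1\},\{1\},B^*,S)$; then $(S,[1,\ell]^*,\{1\},\{1\},B^*,S)$; then $(S,\{1\}^*,B^*,S)$ |
| $1\wedge Y$ | $(S,J,\{-1,\ell\}^*,J,P(Y))$; then $(S,J^*,P(Y))$; then $(S^*,P(Y))$ |
| $X\wedge1$ | $(S,S,P(X),\{-1\}^*,B^*,S)$; then $(S,S,P^-(X),B^*,S)$ |

The first two lines end with a stretch of $(S,\{1\},B,S)$, and Lemma 5.3 completes these moves.

The last two lines end with a stretch of the surviving subformula, drawn for depth $j+1$. Its labels must rise by 3. Raise them all by 1, three times, each time passing through the intersection of the old and new pictures. This intersection is given by (5.3) with two holes $\ell,\ell+1$ in place of each $\ell$, and with $J$ extended to $\ell+1$. It is a picture, because the inner holes are still at most $\ell-2$.

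The drawing for depth $j$ is another stretch of the relabelled drawing for depth $j+1$. It arises by adding eight copies of the third row in each four-row group at the deepest level of the full binary layout. Neither index map depends on the subformula, so Lemma 5.3 applies.

Pad the sequences for all steps to a common length, and append the bottom row $\{1\}$ to every picture. The first picture is contained in $X_0$. In the last picture, replace the two lowest rows by $B$. The result is contained both in that picture and in $X_M$. □

### 5.3. The schedule

LEMMA 5.5. *There is a succinct schedule in dimension three in which every critical edge identifies a gap.*

*Proof.* Use the grid of points $(a,i,z)$ with $|a|\le W$, $0\le i\le M$ and $0\le z\le N$. Slice $i$ carries the picture $X_i$, with bottom row at $z=0$ and top row at $z=N$. The roots are $(\pm W,0,0)$.

We use one operation repeatedly. Take two adjacent parallel paths in the $a$-direction, over the same interval, and call the edges between them *rungs*. Suppose that the first path is present, and that each connected piece of the present part of the second has a present rung. Then the whole *ladder* can be completed without critical edges. Add the rungs at present vertices by squares, working outwards from the present rungs. Add the other rungs by growth. Then add the missing edges of the second path by squares.

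The schedule has six phases.

1. Grow the two lines $(\pm W,i,0)$, and from them the two bottom runs of each $X_i$. For $z=1,\dots,N$ and each run at height $z$, complete the ladder over the interval in which it meets the row below. Then grow the rest of the run. All edges between neighbouring points of each $X_i$ are now present.

2. For each nested pair $X_i,X_{i+1}$, work upwards and complete the ladder between the two slices over every run of the smaller picture. At $z=0$ a first rung is present at $\pm W$. At $z>0$ the run has a point above the preceding row, and a square there gives a first rung.

3. For each gap between $X_i$ and $X_{i+1}$, add the rungs between these slices in column $-W$ by squares, working upwards. Add the edge from $(0,i,N)$ to $(0,i+1,N)$ as a **critical** edge.

4. At height $N$, complete the ladders over $[-W,0]$ from slice $i$ to slice $i+1$, for $i=0,\dots,M-1$. The path is present in slice 0. In each later slice its present pieces are $[-W,-2]$ and $\{0\}$, and both have rungs by phases 2 and 3. Afterwards the whole top line of slice $M$ is present.

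5. Complete full ladders in slice $M$ from the top down. Then complete full ladders in the bottom layer, from slice $M$ back to slice 0. Each present piece contains $-W$ or $W$, where a rung is present.

6. For $z=1,\dots,N$, complete the full ladder from height $z-1$ to height $z$ in every slice. Each present piece contains a run of the picture, so it has a rung from phase 1. Then add the missing edges between slices at height $z$, by squares with the layer below.

All edges are now present, and the only critical ones are those of phase 3.

Number the operations by their phase and position. Each concerns $O(W)$ edges, and $W$ is polynomial. The set of edges that an operation covers is determined by a bounded number of rows and by whether the step is a gap. Each edge is covered by at most $O(W)$ operations, which can be listed. So one can decide which edges, and hence which vertices, are present before a given operation. Simulating the first operation that covers an edge gives its time, rule and square. □

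THEOREM 5.1. *PASS$_3$ is FREGE-hard, even if $H$ has rank at most 15 and $x^1,x^2$ are the only local minimizers.*

*Proof.* Apply Theorem 3.1 to the schedule of Lemma 5.5. A solution of the resulting instance gives a critical edge, hence a gap, and hence a solution of the original problem. □

Theorems 2.1–2.3, 4.1 and 5.1 together prove Theorem 1.1.

## 6. Conclusions

The parametric reduction turns the search for a pass between two regular minimizers into a problem in $k$ variables. With one variable, bisection solves it. With two, a winding number argument places it in PPADS. With three, it is FREGE-complete, and so it is as hard as with any number of variables.

We have not determined the exact class of PASS$_2$, which lies between PLS $\cap$ PPADS and PPADS. Our hard instances have general linear constraints and coefficients in binary, and we make no claim for special feasible regions.
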